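# AVERAGED IS NOT ALWAYS ERASED: DECODING SMALL-BATCH GRADIENT HISTORIES FROM ADAMW MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdamW's two moments are usually treated as lossy summaries of past gradients. We prove that, in a linear layer of width $n$ trained on $B<n$ input vectors per update, they can hold the individual gradients in order. Recovery requires $\beta_2\ne\beta_1^2$ and uses neither weights nor data. After $t$ updates from zero moments, the exact pair determines all $t$ rank-$B$ gradients for almost every history if $tB<n$, and for almost no history if $tB\ge n+B$. For $t\ge2$, neither moment alone determines even the latest gradient.

We then give polynomial-time decoders for rounded moments after arbitrarily long training, assuming that layer inputs and backpropagated errors are bounded and randomly perturbed. With inverse-polynomial noise and $B\le c\sqrt n/\log n$, the last $\Omega(n/B^2)$ gradients are recovered to inverse-polynomial accuracy. With independent Gaussian noise within a polylogarithmic factor of the signal, polylogarithmically many gradients are recovered for $B$ up to $n/\operatorname{polylog}n$. The required precision grows linearly with the number of gradients. Under the same assumptions, a first moment that is a few updates newer than the second can be rolled back to match it.

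## 1 INTRODUCTION

An AdamW checkpoint contains a moving average $m$ of gradients and a moving average $v$ of their entrywise squares (Kingma & Ba, 2015; Loshchilov & Hutter, 2019). Anonymous (2026) shows that the two must be understood together. In a 34M model, restoring both from 16 updates earlier costs 0.0053 nats per token, whereas restoring only the old $v$ costs 2.54. That paper explains the asymmetry by *history coverage*, a bound on $m^2/v$ governed by $q=\beta_1^2/\beta_2$.

The same ratio can act as a clock. Suppose a coordinate has received one nonzero gradient $g$, exactly $j$ updates ago. Then

$$m=(1-\beta_1)\beta_1^jg,\qquad v=(1-\beta_2)\beta_2^jg^2,\qquad \frac{m^2}{v}=\frac{(1-\beta_1)^2}{1-\beta_2}\,q^j. \tag{1}$$

Either moment confuses a large old gradient with a small recent one. The pair gives both $j$ and $g$. In dense training every coordinate mixes many gradients, and this calculation fails. We therefore ask: *how much history does the moment pair retain, and can that history be read back?*

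Earlier analyses of the information in the pair work one coordinate at a time, where a continuum of histories share the same state (Anonymous, 2026; Wang, 2026). Gradient inversion exploits the low rank of a layer's gradient, but starts from a gradient that has already been disclosed (Dimitrov et al., 2024; Petrov et al., 2024). We show that low rank, combined with the two decay rates, separates the averages into their terms.

We establish three results:

- **A sharp capacity.** For almost every history started from zero, the exact moments of a width-$n$ layer determine every gradient until the layer has seen about $n$ input vectors. We locate this threshold to within one batch (Section 3).
- **A matrix form of the clock.** When the diagonal second moment can be lifted to a symmetrized full one, the gradients occupy separate eigenspaces of a computable matrix. The gradient of age $j$ has eigenvalue $q^{-j}$ (Section 4).
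- **Efficient decoding and repair.** For bounded, randomly perturbed histories with small enough batches, one rounded checkpoint yields the recent gradients in polynomial time, however long training has run. The same decoders repair a new-$m$/old-$v$ pair without data (Section 5).

## 2 Moment Histories of a Linear Layer

Consider an $n\times n$ weight matrix. AdamW acts entrywise, so a rectangular layer can be covered by square submatrices whose side is its smaller dimension. We index gradients by *age*: $G_j$ is the gradient at update $t-j$. Backpropagation gives

$$G_j=Y_jX_j^\top,\qquad X_j,Y_j\in\mathbb R^{n\times B}.$$

The *factors* $X_j$ and $Y_j$ hold the layer inputs and the backpropagated errors. Batch averaging and global norm clipping are absorbed into $Y_j$. In a sequence model, $B$ counts tokens.

We observe the uncorrected moments $v_t$ and $m_{t+d}$, with known $d\ge0$. The pair is *coherent* if $d=0$. Otherwise $m$ contains $d$ *uncovered* gradients, which have negative ages. Removing known scalar factors leaves

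$$M=\sum_{j=-d}^{t-1}\beta_1^jG_j,\qquad V=\sum_{j=0}^{t-1}\beta_2^j\,G_j\circ G_j, \tag{2}$$

where $\circ$ is the entrywise product. Throughout, $0<\beta_1,\beta_2<1$ and $q\ne1$. Write $\beta=\min(\beta_1,\beta_2)$ and $\bar\beta=\max(\beta_1,\beta_2)$. An unmarked matrix norm is the operator norm.

**Both moments are needed.** Let $t\ge2$. Replacing $X_0$ by $X_0+c\beta_1X_1$ and $Y_1$ by $Y_1-cY_0$ preserves $M$ for every $c$, but changes $G_0$ by $c\beta_1Y_0X_1^\top$. Changing the signs of rows of $Y_0$ preserves $V$.

**The condition on $q$ is needed.** If $q=1$, both sums in a coherent pair are symmetric functions of the matrices $\beta_1^jG_j$. Their order is then lost.

## 3 A Sharp Capacity for the Moment Pair

**Theorem 1 (capacity).** Let $d=0$ and $1\le B<n$. The following hold for all factors outside a set of Lebesgue measure zero.

(a) If $tB<n$, then $(G_0,\dots,G_{t-1})$ is the only sequence of $t$ matrices of rank at most $B$ with moments $(M,V)$.

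(b) If $tB\ge n+B$, a continuum of such sequences have these moments.

Only $t=\lceil n/B\rceil$ is left open. The theorem holds almost surely whenever the factors have a joint density, however they depend on earlier updates.

It also applies between two coherent checkpoints taken $t$ updates apart at any stage of training. Subtracting the earlier moments, multiplied by $\beta_1^t$ and $\beta_2^t$, leaves the sums in Equation 2. Thus $tB<n$ suffices to determine every gradient between the checkpoints.

Part (b) is a dimension count. Part (a) says that uniqueness persists essentially as far as this count permits. Its proof shows that the tangent space to the set of attainable moments already identifies the gradients (Appendix A).

## 4 From the Coverage Ratio to Gradient Ages

We first describe the decoder for an exact coherent pair, when the concatenated factors $X$ and $Y$ have full column rank.

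**Lifting the second moment.** Let $P\otimes Q$ be the operator $A\mapsto\langle Q,A\rangle P$ on matrices. For an operator $D$ with entries $D_{li,l'i'}$, define

$$D^\Gamma_{li,l'i'}=D_{li',l'i},\qquad D^{\rm sym}=\tfrac12(D+D^\Gamma),\qquad(\operatorname{diag}D)_{li}=D_{li,li}.$$

In particular, $(P\otimes Q)^\Gamma(A)=PA^\top Q$.

The full second moment is $Z=\sum_j\beta_2^j\,G_j\otimes G_j$, and AdamW stores only $V=\operatorname{diag}Z$. However, $M$ reveals $\operatorname{col}Y$ and $\operatorname{col}X$, so it identifies a small space that supports $Z$. We search that space for a positive semidefinite operator with diagonal $V$. Appendix C gives conditions under which every solution has the same symmetrization as $Z$.

**Reading the clock.** Since $X_j^\top M^+Y_k=\beta_1^{-j}\mathbf 1_{j=k}I_B$, we can form

$$N=\frac{2}{B+1}Z^{\rm sym}\big((M^+)^\top\big)=\sum_j\beta_2^j\,\frac{\operatorname{tr}(G_jM^+)G_j+G_jM^+G_j}{B+1}=\sum_j\Big(\frac{\beta_2}{\beta_1}\Big)^jG_j.$$

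This is a second *linear* average of the same gradients, with a different decay rate. Consequently

$$NM^+Y_j=q^{-j}Y_j. \tag{3}$$

The eigenvalue gives the age. Its spectral projector, applied to $M$, gives $\beta_1^jG_j$.

## 5 Decoding Long Histories at Finite Precision

After long training, $M$ typically has full rank, with no spectral gap between recent and old batches. Stored moments are also rounded. The next two theorems allow both.

### 5.1 Recovery guarantees

Fix a depth $H\ge1$, an accuracy $\delta\in(0,1/2)$ and a noise level $\sigma\in(0,1/2)$. For a sufficiently large $C=C(\beta_1,\beta_2)$, set

$$r=\Big\lceil C\Big(H+\log\frac n{\sigma\delta}\Big)\Big\rceil,$$

and let $t\ge r$ be arbitrary. In this section $X$ and $Y$ concatenate the factors of ages $-d,\dots,r-1$.

A decoder receives $\widetilde M,\widetilde V$ and the parameters $\beta_1,\beta_2,B,d,H,\sigma,\delta$. It *succeeds* on a history if the bounds

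$$\|X_j\|_F,\|Y_j\|_F\le1\ \text{ for all }j,\qquad\|\widetilde M-M\|_F,\ \|\widetilde V-V\|_F\le\bar\beta^{\,r} \tag{4}$$

imply that its outputs satisfy $\|\widehat G_j-G_j\|_F\le\delta$ for all $0\le j<H$. The first bound fixes the units. The second asks for $O(r+d)$ bits per stored entry. Batches of age at least $r$ need only be bounded. Running time counts real arithmetic operations and singular value decompositions.

**Very small perturbations.** Call a random matrix $F$ *$\sigma$-smooth* if, for every fixed $S$, the laws of $F+S$ and $F$ are within $\|S\|_F/\sigma$ in total variation. Any matrix plus independent $\mathcal N(0,\sigma^2)$ entries is $\sigma$-smooth.

**Theorem 2 (deep decoding).** Suppose that $X$ and $Y$ are each $\sigma$-smooth, with any dependence between them, and that

$$n\ge CB^2\big(r+d^2+\log^2(n/\sigma)\big).$$

Then a deterministic polynomial-time decoder succeeds with probability at least $1-1/n$.

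Take $d=0$, inverse-polynomial $\sigma$ and $\delta$, and $B\le c\sqrt n/\log n$ for a small constant $c$. The depth is then $\Omega(n/B^2)$. For constant $B$, this has the same order as the capacity in Theorem 1.

**Batches close to the layer width.** With more noise, the dependence on $B$ becomes linear.

**Theorem 3 (wide batches).** Put $s=r+d$. Let $X=\bar X+\sigma\Xi$ and $Y=\bar Y+\sigma\Xi'$, where $\Xi,\Xi'$ are independent standard Gaussian matrices. Let $\bar X,\bar Y$ be any fixed matrices with operator norms at most $\chi\sigma\sqrt n$ and row norms at most $\chi\sigma\sqrt{sB}$, for some $\chi\ge1$. If

$$n\ge C\chi^{16}s^4B,$$

then a deterministic polynomial-time decoder succeeds with probability at least $0.99$.

Here $\chi$ bounds the signal-to-noise ratio. For polylogarithmic $\chi,H,d$ and inverse-polynomial $\sigma,\delta$, the theorem allows $B=n/\operatorname{polylog}n$. This range is optimal up to logarithms. Once $B\ge n$, rank imposes no constraint, and two numbers per coordinate cannot determine the latest of three gradients.

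### 5.2 Feedback and repair

**Training feedback.** Later gradients depend on earlier ones through the weights. Theorem 2 permits this without any stability assumption on training.

**Proposition 4 (closed-loop histories).** Condition on training before age $r-1$, and list the subsequent factors $F_1,F_2,\dots$ in the order they are generated. Suppose that

$$F_k=\mu_k(F_1,\dots,F_{k-1})+\sigma_0\Xi_k,$$

where the $\Xi_k$ are independent standard Gaussian matrices. Suppose also that each $\mu_k$ is $\Lambda$-Lipschitz in Frobenius norm when its arguments have norm at most one. Then Theorem 2 holds with this hypothesis in place of smoothness, and with $\sigma=\sigma_0/(n(1+\Lambda))$.

Only $\log\Lambda$ enters the width requirement. The proposition covers multi-output least squares with Gaussian-perturbed inputs and labels, trained by AdamW with $\epsilon>0$ (Appendix C.4).

**Rolling back an uncovered first moment.** The decoders use $v$ to select the part of $m$ that it covers.

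**Corollary 5 (repair without data).** Under Theorem 2 or 3, take $H\ge\log(1/\delta)/\log(1/\beta_1)$. When Equation 4 holds and the decoder succeeds, the mismatched pair $(m_{t+d},v_t)$ yields $m_t$ to Frobenius error $2\delta$.

*Proof.* Output $(1-\beta_1)\sum_{j=0}^{H-1}\beta_1^j\widehat G_j$. Decoding contributes error at most $\delta$, and the omitted tail contributes at most $\beta_1^H\le\delta$. ∎

## 6 Related Work

**Optimizer history and checkpoints.** Anonymous (2026) introduces history coverage and repairs mismatched pairs by clipping or resetting $m$. Corollary 5 reconstructs the missing coherent moment itself, under stronger assumptions. Wang (2026) describes the attainable scalar moment pairs, and Borrill (2026) computes the immediate effect of restoring a stale moment. Lin & Sun (2026) and Zhang et al. (2026) study compression of optimizer state. Maclaurin et al. (2015) reverse momentum training by recomputing gradients from the data. We know of no earlier theorem that recovers individual gradients from the moment pair alone.

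**Data reconstruction.** Wang et al. (2023) provably recover a batch from one gradient at randomly chosen weights. SPEAR and DAGER invert a disclosed gradient using low rank together with ReLU sparsity or a known vocabulary (Dimitrov et al., 2024; Petrov et al., 2024). Lam et al. (2021) separate users' updates from many rounds of aggregates. Shen et al. (2026) and Habani et al. (2026) study reconstruction from trained weights through stationarity conditions. Our decoders start from one optimizer state and produce the per-step gradients that inversion methods take as input.

**Techniques.** The tangent-space approach to uniqueness follows Chiantini & Ottaviani (2012). Linearizing products before an eigendecomposition is a standard route to tensor decomposition (De Lathauwer, 2006), and Equation 3 is a matrix-pencil identity (Hua & Sarkar, 1990). Lemma 2 is a robust form of Wedderburn's rank reduction (Chu et al., 1995). The smoothed analysis and leave-one-out bounds follow Bhaskara et al. (2014). Lemma 7 adapts positive semidefinite lifting from phase retrieval (Candès et al., 2013; Demanet & Hand, 2014) to $n^2$ dependent measurements generated by $2n$ vectors.

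## 7 Conclusion

For generic small-batch histories, the two AdamW moments of a width-$n$ layer hold the ordered gradients of about $n$ input vectors. Under the stated noise assumptions, recent gradients can be read efficiently from a single checkpoint. This makes repair possible without data. It also means that releasing such a checkpoint discloses individual batch gradients. For $B=1$, each one gives the layer input up to scale.

The results do not apply to pretraining batches with millions of tokens, including the native runs of Anonymous (2026). We do not prove the noise assumptions for general deep networks. The constants are not optimized, and we do not claim that FP32 precision suffices. Theorem 1(b) is not a privacy guarantee, because an attacker may know more than the rank. Closing the factor $B$ between efficient depth and capacity remains open.

## AI USE STATEMENT

An AI system, Claude, developed the results and wrote this manuscript. The proofs have not been machine-checked.

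## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendix A proves Theorem 1, Appendix B specifies and analyzes the decoder, and Appendix C proves Theorems 2 and 3 and Proposition 4.

## A Capacity: Proof of Theorem 1

Let $R=tB$, and let $\Psi$ be the polynomial map from $(X,Y)\in\mathbb R^{2nR}$ to $(M,V)$. A property is *generic* if it holds outside a proper algebraic subset. Such a subset has measure zero.

**Above capacity.** Near a generic point, $\Psi$ has constant rank at most $2n^2$. Its fiber is therefore locally a manifold of dimension at least $2nR-2n^2$. The factorizations of one fixed sequence of rank-$B$ matrices form a manifold of dimension $tB^2$. If $R\ge n+B$, then

$$2nR-tB^2=R(2n-B)\ge2n^2+B(n-B)>2n^2.$$

Hence the sequence varies along the fiber, which proves (b).

**Generic conditions below capacity.** Part (a) is trivial for $t=1$. Assume $t\ge2$, so that $n\ge2B+1$. Put $Q_j=(\beta_2/\beta_1)^jG_j$, and rescale $Y_j$ so that $Q_j=Y_jX_j^\top$. Then $M=\sum_jq^jQ_j$ and $V=\sum_jq^jQ_j\circ Q_j$. After halving the second component, the image of $d\Psi$ is

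$$\mathcal T=\Big\{\Big(\sum_jD_j,\ \sum_jQ_j\circ D_j\Big):D_j=Y_jU_j^\top+W_jX_j^\top\Big\},$$

where $U_j,W_j$ are arbitrary. We use three generic properties.

1. All square minors of $X$ and $Y$ are nonzero. In particular, a nonzero vector in $\operatorname{col}Y_j$ has at most $B-1$ zero entries, and hence at least $B+2$ nonzero entries.
2. For each $i$, if $\sum_jD_j$ and $\sum_jQ_j\circ D_j$ vanish outside column $i$, then so does every $D_j$.
3. If $j\ne k$, and $y\in\operatorname{col}Y_j$ and $y'\in\operatorname{col}Y_k$ are nonzero, then $y\circ\operatorname{col}Y_j\ne y'\circ\operatorname{col}Y_k$.

Property 1 is clearly generic.

For property 2, delete column $i$, which deletes row $i$ of $X$. Call the result $X'$. For full-rank factors, each truncated $D_j$ ranges over a space of dimension $B(2n-1-B)$. The property says that a linear map in $(U_j,W_j)_j$, with coefficients polynomial in the factors, attains its largest possible rank $tB(2n-1-B)$. One example therefore proves genericity.

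Take $Y$ to be the first $R$ columns of the identity. Take $X'$ with full column rank and no zero entry, which is possible because $R\le n-1$. Then $Q_j$ is supported on the $j$th block of $B$ rows and has no zero there. So $\sum_jQ_j\circ D_j=0$ forces $D_j$ to vanish on that block. Since $Y_jU_j^\top$ vanishes elsewhere, $D_j=W_j'X_j'^\top$ for some $W_j'$. Now $\sum_jD_j=0$ and the full rank of $X'$ give $W_j'=0$.

For property 3 with $B=1$, it suffices that $Y_j\circ Y_j$ and $Y_k\circ Y_k$ are not parallel. Let $B\ge2$. Equality would force $y$ and $y'$ to have the same support. On any $B+2$ rows of that support, $Y_j$ and $Y_k$ would differ only by nonzero row scalings and a change of basis. Label four of these rows $1,2,3,4$. Let $[ab]$ be the minor on rows $a,b$ and the $B-2$ unlabeled rows. The ratio $[12][34]/([13][24])$ is invariant under both operations and is a nonconstant rational function. It generically differs between $Y_j$ and $Y_k$, for every choice of rows.

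**The tangent space identifies the gradients.** We claim the following. Let $Q\ne0$ have rank at most $B$, and suppose that

$$\big(ye_i^\top,\ Q\circ(ye_i^\top)\big)\in\mathcal T\quad\text{for all }y\in\operatorname{col}Q\text{ and all }i. \tag{5}$$

Then $Q=Q_j$ for some $j$.

Fix a nonzero $y\in\operatorname{col}Q$. By property 2, a representation of the pair in Equation 5 has $D_j=y_je_i^\top$. Since $e_i\notin\operatorname{col}X_j$, there is $u\perp\operatorname{col}X_j$ with $u_i=1$. Thus $y_j=D_ju\in\operatorname{col}Y_j$.

The decomposition $y=\sum_jy_j$ is unique, so it does not depend on $i$. Comparing second components for all $i$ gives

$$\operatorname{Diag}(y)\,Q=\sum_j\operatorname{Diag}(y_j)\,Y_jX_j^\top. \tag{6}$$

Because $X$ has full column rank, the right side has column space $\sum_jy_j\circ\operatorname{col}Y_j$. Each nonzero summand has dimension $B$, and these summands are distinct by property 3. The left side has rank at most $B$, so only one $y_j$ is nonzero.

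It follows that $\operatorname{col}Q$ lies in a finite union of subspaces, and hence in one $\operatorname{col}Y_j$. By Equation 6, the columns of $Q-Q_j$ vanish on the support of $y$. They also lie in $\operatorname{col}Y_j$, so they are zero by property 1. This proves the claim.

**Uniqueness.** Let $\mathcal Z$ be the complex Zariski closure of the image of $\Psi$. It is irreducible, and its dimension is the generic rank of $d\Psi$. The preimage of its singular locus is a proper algebraic subset. Generically, therefore, $(M,V)$ is a smooth point of $\mathcal Z$, and the image of $d\Psi$ spans its tangent space.

Consider any other real preimage, with matrices $Q_k'$. The image of its differential lies in the same tangent space. Hence each $Q_k'$ satisfies Equation 5, and belongs to $\{0,Q_0,\dots,Q_{t-1}\}$.

The $Q_j$ are linearly independent and $\sum_kq^kQ_k'=\sum_jq^jQ_j$. Each $Q_j$ must therefore occur among the $t$ matrices $Q'_k$, and so occurs exactly once. Its position $k$ satisfies $q^k=q^j$, which gives $k=j$. ∎

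## B The Decoder

### B.1 Conventions and two perturbation lemmas

Let $g=1-\min(q,1/q)$, and let $\kappa\ge\max\{n,2/g,1/(1-\bar\beta)\}$. We write $a\lesssim b$, or $a=O_\kappa(b)$, when $|a|\le\kappa^cb$ for an absolute constant $c$. A quantity is *small* if it is at most $\kappa^{-c}$ for a sufficiently large absolute $c$. This notation absorbs the difference between operator and Frobenius norms. All factors have Frobenius norm at most one.

A *window* $\mathcal I$ consists of batches $0,\dots,L-1$, with weights $a_k=\beta_1^k$ and $b_k=\beta_2^k$. It may also contain uncovered batches, with arbitrary $a_k\ge1$ and $b_k=0$. Put

$$M_{\mathcal I}=\sum_{k\in\mathcal I}a_kG_k,\qquad Z_{\mathcal I}=\sum_{k\in\mathcal I}b_k\,G_k\otimes G_k,\qquad V_{\mathcal I}=\operatorname{diag}Z_{\mathcal I}.$$

We assume that $X_{\mathcal I}$ and $Y_{\mathcal I}$ have full column rank and least singular value at least $1/\kappa$. They then have dual blocks $X_k^\sharp,Y_k^\sharp$ of norm at most $\kappa$, satisfying $X_l^\top X_k^\sharp=Y_l^\top Y_k^\sharp=\mathbf 1_{l=k}I$.

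**Lemma 1 (singular spaces without a gap).** Let $A=PDQ^\top$, where $D$ is positive diagonal and $P$ has full column rank with $\sigma_{\min}(P)\ge1/\kappa$. Let $\|\widetilde A-A\|\le\nu\le1$. Let $\Pi$ project onto the right singular vectors of $\widetilde A$ whose singular values exceed $\sqrt\nu$. Then:

(a) Every unit vector in the range of $\Pi$ is within $\sqrt\nu$ of $\operatorname{col}Q$.

(b) The columns of $Q$ satisfy $\|(I-\Pi)Q_i\|\le2\kappa\sqrt\nu/D_{ii}$.

*Proof.* A unit vector in the range equals $\widetilde A^\top\lambda$ with $\|\lambda\|\le\nu^{-1/2}$. It is within $\sqrt\nu$ of $A^\top\lambda\in\operatorname{col}Q$. For (b), write $Q_i=A^\top\lambda$ with $\|\lambda\|\le\kappa/D_{ii}$, and use $\|(I-\Pi)A^\top\|\le\sqrt\nu+\nu$. ∎

**Lemma 2 (from subspaces to a gradient).** Let $\|\widetilde M-M_{\mathcal I}\|\le\nu\le\tau$. Let $K_\tau$ be the pseudoinverse of $\widetilde M$ after singular values at most $\tau$ are discarded.

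(a) For all $k\in\mathcal I$, $\ \|a_kX_k^\top K_\tau Y_k-I\|\lesssim\tau/a_k$.

(b) Let $j\ge0$, with $\tau/a_j$ small. If $\widehat X,\widehat Y$ are within $\tau^2$ of orthonormal bases of $\operatorname{col}X_j$ and $\operatorname{col}Y_j$, then

$$\widehat G_j=\widehat Y\big(a_j\widehat X^\top K_\tau\widehat Y\big)^{-1}\widehat X^\top\quad\text{satisfies}\quad\|\widehat G_j-G_j\|\lesssim\tau/a_j.$$

*Proof.* The matrices $K_\tau\widetilde M$ and $\widetilde MK_\tau$ are orthogonal projectors, and $\|\widetilde MK_\tau\widetilde M-\widetilde M\|\le\tau$. Expanding around $\widetilde M$ gives

$$\|M_{\mathcal I}K_\tau M_{\mathcal I}-M_{\mathcal I}\|\le\tau+3\nu+\nu^2/\tau\le5\tau.$$

Multiply by $Y_k^{\sharp\top}$ on the left and $X_k^\sharp$ on the right. The result is $a_k^2X_k^\top K_\tau Y_k-a_kI$, which proves (a).

For (b), write $X_j=X_*R_x$ and $Y_j=Y_*R_y$ in the given orthonormal bases. Then $G_j=Y_*AX_*^\top$, where $A=R_yR_x^\top$ has norm at most one. Part (a) gives $a_jX_*^\top K_\tau Y_*=A^{-1}+O_\kappa(\tau/a_j)$. Using the approximate bases adds $O(\tau^2/\tau)$. Inverting proves (b). ∎

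### B.2 Dating a batch

For subspaces $\mathcal Y,\mathcal X$, let $\mathcal K(\mathcal Y,\mathcal X)$ be the cone of sums of operators $A\otimes A$, where $A$ has columns in $\mathcal Y$ and rows in $\mathcal X$. A window is *liftable* if

$$\|(Z'-Z_{\mathcal I})^{\rm sym}\|_F\le\kappa\,\|\operatorname{diag}(Z'-Z_{\mathcal I})\|_F\quad\text{for all }Z'\in\mathcal K(\operatorname{col}Y_{\mathcal I},\operatorname{col}X_{\mathcal I}). \tag{7}$$

**Lemma 3 (window decoder).** Let $\widetilde M,\widetilde V$ be within $\nu$ of the moments of a liftable window, in Frobenius norm. Put $\gamma=\min\{1,\log\beta_2/\log\beta_1\}$, and suppose that $\tau=\nu^{\gamma/4}$ is small. For any $0\le j<L$ with $\beta^{2j}\ge1/\kappa$, orthonormal bases of $\operatorname{col}X_j$ and $\operatorname{col}Y_j$ can be computed to error $O_\kappa(\sqrt\tau)$, in time polynomial in $n$ and $\log(1/\nu)$.

*Proof.* **Lift.** Apply Lemma 1 to $\widetilde M$ and its transpose to obtain projectors $\Pi_x,\Pi_y$. Minimize $\|\operatorname{diag}\widehat Z-\widetilde V\|_F$, to additive accuracy $\nu$, over

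$$\widehat Z\in\mathcal K(\operatorname{range}\Pi_y,\operatorname{range}\Pi_x),\qquad\operatorname{tr}\widehat Z\le1/(1-\beta_2).$$

This is a bounded semidefinite program, which the ellipsoid method solves in the stated time.

By Lemma 1(b),

$$\|G_k-\Pi_yG_k\Pi_x\|\lesssim\min\{1,\sqrt\nu/a_k\}\le(\sqrt\nu/a_k)^\gamma.$$

Also $b_k\le a_k^\gamma$. Replacing each $G_k$ in $Z_{\mathcal I}$ by $\Pi_yG_k\Pi_x$ therefore gives a feasible point with objective $O_\kappa(\tau^2)$.

By Lemma 1(a) and the trace bound, $\widehat Z$ is within $O_\kappa(\sqrt\nu)$ of the cone in Equation 7. Applying that equation to the nearby point gives

$$\|(\widehat Z-Z_{\mathcal I})^{\rm sym}\|_F\lesssim\tau^2.$$

**Contract.** Set $N=\frac2{B+1}\widehat Z^{\rm sym}(K_\tau^\top)$. Write $\Gamma_k=a_kX_k^\top K_\tau Y_k$ and $\Phi_k=((\operatorname{tr}\Gamma_k)I+\Gamma_k)/(B+1)$. Lemma 2(a) gives $\|\Phi_k-I\|\lesssim\tau/a_k$. Since $\|K_\tau\|\le1/\tau$ and $q^j\le\kappa$,

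$$\Delta:=q^jN-\widetilde M=\sum_{k\in\mathcal I}a_kY_kC_kX_k^\top+O_\kappa(\tau). \tag{8}$$

Here $C_k=q^{j-k}\Phi_k-I$ for $k\ge0$, and $C_k=-I$ for uncovered batches.

In particular $\|C_j\|\lesssim\tau$. For $k\ne j$ we have $|q^{j-k}-1|\ge g\max\{1,q^{j-k}\}$. Thus $\sigma_{\min}(C_k)\ge g/2$ whenever $k\ne j$ and $a_k\ge\sqrt\tau$.

**Select.** Let $\Pi$ project onto the right singular vectors of $\Delta$ whose singular values are at most $\sqrt\tau$. Multiplying Equation 8 by $Y_k^{\sharp\top}$ gives $\|a_kC_kX_k^\top\Pi\|\lesssim\sqrt\tau$.

It follows that $\|a_kX_k^\top\Pi\|\lesssim\sqrt\tau$ for every $k\ne j$. For $a_k\ge\sqrt\tau$ this uses the bound on $C_k$, and otherwise it is immediate. Hence

$$\widetilde M\Pi=a_jG_j\Pi+O_\kappa(\sqrt\tau).$$

Equation 8 also gives $\|\Delta X_j^\sharp\|\lesssim\tau$, so $\|(I-\Pi)X_j^\sharp\|\lesssim\sqrt\tau$. Therefore $G_j\Pi X_j^\sharp=Y_j+O_\kappa(\sqrt\tau)$. The matrix $a_jG_j\Pi$ thus has column space $\operatorname{col}Y_j$, and its $B$th singular value is at least $\kappa^{-c}$.

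If $A$ has rank $B$ and $\|E\|\le\sigma_B(A)/2$, the leading $B$-dimensional left singular space of $A+E$ is within $2\|E\|/\sigma_B(A)$ of $\operatorname{col}A$, in projector norm (Wedin, 1972). The leading left singular vectors of $\widetilde M\Pi$ therefore give the required basis. Transposing gives $\operatorname{col}X_j$. ∎

### B.3 Refinement without accumulated error

Subtracting a decoded gradient and repeating would amplify the error at each age. We avoid this by refining each estimate against the original moments.

For $F\in\{X,Y\}$ and a window $\mathcal I$, let $F^{(j)}$ have two kinds of columns:

- the entrywise products of unordered pairs of columns from the same batch $k\ge0$, including squares;
- the products of a column of batch $j$ with a column of any other batch in $\mathcal I$.

**Lemma 4 (refinement).** Let $0\le j<H\le L$, and suppose that $X^{(j)},Y^{(j)}$ have full column rank and least singular value at least $1/\kappa$. Let the inputs be within $\nu\le1$ of $M_{\mathcal I},V_{\mathcal I}$, and put $\phi=\sqrt\nu\,\beta^{-H}$. Given orthonormal bases that approximate $\operatorname{col}X_j$ and $\operatorname{col}Y_j$ to a small error $e_0$, we can reduce the error to $O_\kappa(\sqrt\phi)$ by solving $O(B\log(2/\nu))$ least-squares problems.

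*Proof.* We treat $X_j$, since $Y_j$ is symmetric. Write $\mathcal X_j=\operatorname{col}X_j$ and $\mathcal X=\operatorname{col}X_{\mathcal I}$. Let $\mathcal S$ be the span of the within-batch products.

The matrix $V_{\mathcal I}$ has the form required in Lemma 1. Its outer factors are the within-batch products, and its weights are $b_k$ or $2b_k$. Let $\Pi_M,\Pi_V$ be the projectors that Lemma 1 gives for the two inputs. Part (b) gives, for $x\in\mathcal X_j$ with $\|x\|\le2$,

$$\|(I-\Pi_M)x\|,\ \|(I-\Pi_V)(x\circ x)\|\le\kappa^{c_1}\phi. \tag{9}$$

Next let $x=X_j\alpha$ have norm at least $1/2$, so that $\|\alpha\|\ge1/2$. Let $z=\sum_kX_kz_k\in\mathcal X$. The coefficients of $x\circ z$ on the cross-batch products are $\alpha z_k^\top$, for $k\ne j$. The bound on $X^{(j)}$ gives

$$\operatorname{dist}(z,\mathcal X_j)\lesssim\operatorname{dist}(x\circ z,\mathcal S). \tag{10}$$

Suppose that $3/4\le\|u\|\le5/4$ and $\operatorname{dist}(u,\mathcal X_j)\le e\le e_0$, with $e^2\ge\kappa^{c_1}\phi$. Put $u^+=u+h$, where $h$ minimizes

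$$\|(I-\Pi_M)(u+h)\|^2+\|(I-\Pi_V)(u\circ u+2u\circ h)\|^2+e^2\|h\|^2.$$

Let $x$ be the point of $\mathcal X_j$ nearest to $u$. By Equation 9, the choice $h=x-u$ has objective at most $6e^4$. The minimizer therefore has $\|h\|\le3e$, and both of its residuals are at most $3e^2$.

By Lemma 1(a), $u^+$ is within $O(e^2)$ of $\mathcal X$, and $u\circ u+2u\circ h$ is within $O(e^2)$ of $\mathcal S$. Moreover,

$$u\circ u+2u\circ h=2x\circ u^+-x\circ x+O(e^2),\qquad x\circ x\in\mathcal S.$$

Apply Equation 10 to the projection of $u^+$ onto $\mathcal X$. It gives $\operatorname{dist}(u^+,\mathcal X_j)\le\kappa^{c_2}e^2\le e/2$.

Apply this step to each basis vector, halving $e$ until $e^2<\kappa^{c_1}\phi$. Each vector moves by at most $6e_0$ in total. Its norm stays in the required range, and the matrix of vectors keeps least singular value at least $3/4$. Orthonormalizing completes the proof. ∎

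## C Random Histories

### C.1 Conditioning under small perturbations

**Lemma 5 (products of columns).** Let $F\in\mathbb R^{n\times R}$ be $\sigma$-smooth, with $R\le n$ and $n\ge2$. Form a matrix from $p\le n$ prescribed distinct columns of $F$, or from $p\le n$ prescribed distinct pairwise products of its columns. With probability at least $1-n^{-3}$, its least singular value is at least $(\sigma/n)^c$, for an absolute constant $c$.

*Proof.* Add independent $\mathcal N(0,h^2)$ entries to $F$, with $h=\sigma n^{-5}$. This changes its law by at most $hn/\sigma=n^{-4}$ in total variation. Conditional on the original $F$, the rows are now independent.

Keep the first $p$ rows of the formed matrix. The least singular value is at least $p^{-1/2}$ times the smallest distance from one of these rows to the span of the others. Fix a row, condition on the others, and choose a unit vector orthogonal to them.

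In the product case, the inner product with this vector is $\xi^\top A\xi$. Here $\xi$ is the perturbed row of $F$, and $A$ is symmetric with $\|A\|_F^2\ge1/2$. Along an eigenvector of largest absolute eigenvalue, this is a quadratic in one standard normal variable. Its leading coefficient has magnitude at least $a=h^2/\sqrt{2n}$. It therefore lies in $[-x,x]$ with probability at most $2\sqrt{x/a}$.

In the linear case, the corresponding bound is $x/h$. Take $x$ to be a sufficiently large power of $\sigma/n$ and apply a union bound over rows. ∎

**Lemma 6 (lifting for small batches).** Suppose that, for both $X_{\mathcal I}$ and $Y_{\mathcal I}$, the matrix of all pairwise products of columns has full column rank and least singular value at least $1/\kappa_0$. Then Equation 7 holds with constant $n^2\kappa_0^2$.

*Proof.* Let $J(A)=Y_{\mathcal I}AX_{\mathcal I}^\top$, and write $Z'-Z_{\mathcal I}=JEJ^*$ with $E$ self-adjoint. Its symmetrization is $JE^{\rm sym}J^*$, which has Frobenius norm at most $n^2\|E^{\rm sym}\|_F$. In terms of the columns $x_b,y_a$, its diagonal is

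$$\sum_{a,a',b,b'}E^{\rm sym}_{ab,a'b'}\,(y_a\circ y_{a'})(x_b\circ x_{b'})^\top.$$

The coefficients are symmetric in $(a,a')$ and, separately, in $(b,b')$. Collecting unordered pairs does not decrease their Euclidean norm. The diagonal therefore has norm at least $\kappa_0^{-2}\|E^{\rm sym}\|_F$. ∎

### C.2 Lifting for wide batches

When there are more than $n$ pairwise products, they are linearly dependent. Positivity then takes the place of independence. In this subsection, $c$ denotes an absolute constant that may change between lines.

**Lemma 7 (lifting by positivity).** In the setting of Theorem 3, suppose that $B\ge400\chi^8s^2$. With probability at least $0.995$, the window $\{-d,\dots,r-1\}$ satisfies Equation 7 with constant $(n/\sigma)^c$ whenever its factors have Frobenius norm at most one.

*Proof.* Let $R=sB$. Let $\xi_i,\zeta_l\in\mathbb R^R$ be the rows of $X/\sigma$ and $Y/\sigma$. Write $Z'-Z_{\mathcal I}=JEJ^*$ as in Lemma 6, and define

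$$f(\zeta,\xi)=\big\langle\zeta\xi^\top,E(\zeta\xi^\top)\big\rangle,\qquad\text{so that}\qquad\operatorname{diag}(Z'-Z_{\mathcal I})_{li}=\sigma^4f(\zeta_l,\xi_i).$$

Let $P_k$ be $B^{-1/2}$ times the coordinate projector onto batch $k$. These $s$ matrices are orthonormal, and $G_k=\sqrt B\,J(P_k)$. Thus $E$ is a positive semidefinite operator minus a combination of the $P_k\otimes P_k$. Put

$$\Pi=\sum_kP_k\otimes P_k,\qquad E_\perp=(I-\Pi)E(I-\Pi),\qquad E_T=E-E_\perp.$$

Then $E_\perp\succeq0$, and $E_T$ has rank at most $2s$. Below, $\|\cdot\|_*$ is the nuclear norm.

**A population bound.** Let $\xi$ be a uniformly chosen row of $\bar X/\sigma$ plus a fresh standard Gaussian vector. Define $\zeta$ independently from $\bar Y/\sigma$ in the same way, and put $\mu=\mathbb E|f(\zeta,\xi)|$.

Both second-moment matrices lie between $I$ and $2\chi^2I$. Hence $\mathbb Ef=\langle E,W\rangle$ for an operator with $I\preceq W\preceq4\chi^4I$. Positivity gives

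$$\operatorname{tr}E_\perp\le\langle E_\perp,W\rangle\le\mu+4\chi^4\|E_T\|_*.$$

Consequently

$$\|E\|_*\le\mu+5\chi^4\sqrt{2s}\,\|E_T\|_F. \tag{11}$$

Write $E_T=\sum_k(P_k\otimes A_k+A_k'\otimes P_k)$, where $A_k=EP_k$ and $A_k'=(I-\Pi)EP_k$. The squared Frobenius norms of these $2s$ matrices sum to $\|E_T\|_F^2$. Since $\|(P\otimes A)^\Gamma\|\le\|P\|\|A\|$ and $\|P_k\|=B^{-1/2}$,

$$\|E_T^\Gamma\|\le\sqrt{2s/B}\,\|E_T\|_F.$$

The identity $2\langle E^{\rm sym},E_T\rangle=\|E_T\|_F^2+\langle E,E_T^\Gamma\rangle$ now gives

$$\|E_T\|_F\le2\|E^{\rm sym}\|_F+\sqrt{2s/B}\,\|E\|_*. \tag{12}$$

Conditional on the chosen rows, $f$ is a Gaussian polynomial of degree at most four. Its fourth Hermite component has $L^2$ norm $2\|E^{\rm sym}\|_F$, regardless of those rows. Gaussian hypercontractivity gives $\|f\|_4\le9\|f\|_2$ (Janson, 1997), and Hölder's inequality then gives $\|f\|_2\le81\|f\|_1$. Therefore $\|E^{\rm sym}\|_F\le c\mu$.

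Substitute Equation 12 into Equation 11. The coefficient of $\|E\|_*$ on the right is $10\chi^4s/\sqrt B\le1/2$, so

$$\|E\|_*\le c\chi^4\sqrt s\,\mu. \tag{13}$$

**Passing to the observed grid.** Define

$$\varepsilon_x=\sup_{A=A^\top,\ \|A\|_*\le1}\Big|\frac1n\sum_i|\xi_i^\top A\xi_i|-\mathbb E|\xi^\top A\xi|\Big|,$$

and define $\varepsilon_y$ likewise. Symmetrization and contraction (Ledoux & Talagrand, 1991) give

$$\mathbb E\varepsilon_x\le\frac4n\,\mathbb E\Big\|\sum_i\omega_i\xi_i\xi_i^\top\Big\|,$$

where the $\omega_i$ are independent random signs. For fixed vectors in $\mathbb R^R$ with $R\le n$, Rudelson's (1999) inequality bounds the expectation over signs by $c\sqrt{\log n}\,\max_i\|\xi_i\|\,\|\sum_i\xi_i\xi_i^\top\|^{1/2}$.

Since $\log n\le s\le R\le n$, the hypotheses and standard Gaussian norm bounds give $\mathbb E\max_i\|\xi_i\|^2\le c\chi^2R$ and $\mathbb E\|X/\sigma\|^2\le c\chi^2n$. The same bounds hold for $Y$. By Cauchy–Schwarz and Markov's inequality, with probability at least $0.995$,

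$$\varepsilon_x,\varepsilon_y\le c\chi^2\sqrt{R\log n/n},\qquad\|Y/\sigma\|^2\le c\chi^2n.$$

This event does not depend on $E$.

Diagonalize $E=\sum_\alpha\lambda_\alpha T_\alpha\otimes T_\alpha$, with $\|T_\alpha\|_F=1$. Then $f=\sum_\alpha\lambda_\alpha(\zeta^\top T_\alpha\xi)^2$. For fixed $\zeta_l$, this quadratic form in $\xi$ has nuclear norm at most $\sum_\alpha|\lambda_\alpha|\|T_\alpha^\top\zeta_l\|^2$. The average of that bound over $l$ is at most $c\chi^2\|E\|_*$.

Replacing the average over $i$ by an expectation therefore costs at most $c\chi^2\varepsilon_x\|E\|_*$. Next fix $\xi$, replace the average over $l$, and integrate over $\xi$. This costs at most $2\chi^2\varepsilon_y\|E\|_*$. Hence

$$\frac1{n^2}\sum_{l,i}|f(\zeta_l,\xi_i)|\ge\mu-c\chi^4\sqrt{\frac{sB\log n}n}\,\|E\|_*\ge\frac{\|E\|_*}{c\chi^4\sqrt s}.$$

The last step uses Equation 13, $\log n\le s$, and $n\ge C\chi^{16}s^4B$. Finally, $\|(Z'-Z_{\mathcal I})^{\rm sym}\|_F\le n^2\|E\|_*$, which proves the lemma. ∎

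### C.3 Proofs of Theorems 2 and 3

By Equation 4, the inputs are within

$$\nu=2\bar\beta^{\,r}/(1-\bar\beta)$$

of the moments of the window $\mathcal I=\{-d,\dots,r-1\}$.

**Theorem 3.** Lemma 5 bounds the least singular values of $X$ and $Y$. If $B\ge400\chi^8s^2$, Lemma 7 gives liftability. Otherwise $(sB)^2\le400\chi^8s^4B\le n$, and Lemmas 5 and 6 give liftability. In either case, these properties hold with probability at least $0.99$, with constant $(n/\sigma)^c$.

Choose $\kappa$ to dominate this constant, $\beta^{-2H}$, $1/\delta$, and the constants of Appendix B.1. Then $\log\kappa=O(H+\log(n/(\sigma\delta)))$. For each $j<H$, Lemma 3 followed by Lemma 2(b) gives error $O_\kappa(\nu^{\gamma/16})$. For large enough $C$, every smallness condition holds and this error is at most $\delta$. ∎

**Theorem 2.** Take $\kappa=(n/\sigma)^c$ for a large absolute $c$. The width condition ensures that this exceeds the constants of Appendix B.1. Let $L=\lceil C_1\log\kappa\rceil$, where $C_1$ depends only on the betas and is fixed below. For large $C$, we have $r\ge H+L$.

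Apply Lemma 5 to the following matrices, for $F\in\{X,Y\}$ and each $0\le j<H$:

- $F$ itself, which has $(r+d)B$ columns;
- $F^{(j)}$ for the window $\mathcal I$, which has at most $2(r+d)B^2$ columns;
- all pairwise products from the short window $\mathcal I_j=\{-d,\dots,-1\}\cup\{j,\dots,j+L-1\}$, which give at most $(L+d)^2B^2$ columns.

Each count is at most $n$ by the width condition, and there are at most $6n$ matrices. With probability at least $1-1/n$, all the bounds hold. Each short window is then liftable by Lemma 6.

We show by induction on $j$ that

$$\|\widehat G_j-G_j\|_F\le\kappa^{c_3}\nu^{1/8}\beta^{-2H}, \tag{14}$$

with $c_3$ independent of $j$. Given the estimates of smaller age, form

$$\beta_1^{-j}\Big(\widetilde M-\sum_{k=0}^{j-1}\beta_1^k\widehat G_k\Big),\qquad\beta_2^{-j}\Big(\widetilde V-\sum_{k=0}^{j-1}\beta_2^k\,\widehat G_k\circ\widehat G_k\Big).$$

Relabel batch $j$ as age zero. These matrices are within $O_\kappa(\bar\beta^L+\nu^{1/8}\beta^{-3H})$ of the moments of $\mathcal I_j$. The uncovered batches now have larger weights, which Lemma 3 permits.

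Choose $C_1$, and then $C$, large enough that Lemma 3 at age zero returns bases with the small error $e_0$ required by Lemma 4.

Now apply Lemma 4 and Lemma 2(b) to the *original* inputs and the window $\mathcal I$. The resulting error is

$$O_\kappa(\phi^{1/4}\beta^{-H})=O_\kappa(\nu^{1/8}\beta^{-5H/4}).$$

The earlier estimates affect only the starting point of the refinement, so this bound does not depend on $j$. This proves Equation 14. For large enough $C$, its right side is at most $\delta$. Since $H\le r\le n$, the running time is polynomial. ∎

### C.4 Proof of Proposition 4

Project each argument of each $\mu_k$ onto the unit Frobenius ball. The modified maps are globally $\Lambda$-Lipschitz. With the same noise, the modified process equals the original one whenever Equation 4 holds. It therefore suffices to prove smoothness for the modified process.

Shift its first $2(r+d)$ factors by a fixed array $S$. Given the same preceding values, the conditional means of the shifted and unshifted processes differ by at most $(1+\Lambda)\|S\|_F$. By the chain rule, their relative entropy is at most

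$$(r+d)(1+\Lambda)^2\|S\|_F^2/\sigma_0^2.$$

Pinsker's inequality and $r+d\le n$ bound the total variation distance by $n(1+\Lambda)\|S\|_F/\sigma_0$. The marginals $X$ and $Y$ inherit this bound. ∎

**Least squares.** Let the inputs be fixed matrices plus $\sigma_0\Xi$, and let the labels be $W_*X+\sigma_0\Xi'$. The error factor is

$$Y=(W-W_*)X-\sigma_0\Xi'.$$

The first moment and the entrywise root of the second moment are Lipschitz in the preceding gradients, and AdamW's denominator is at least $\epsilon$. Suppose the weight-decay multipliers lie in $[0,1]$. Then $W$ is a bounded Lipschitz function of the preceding bounded factors.

The proposition applies with $\Lambda$ polynomial in $n$, $1/\epsilon$, the largest learning rate, $\|W_*\|$, and the norm of $W$ at the start of the window. This bound treats the realized factors as the independent variables, so it does not require nearby training trajectories to stay close.
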